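# The Exact Recovery Threshold for Many Balanced Communities, Attained by Projected Power Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery in the stochastic block model with $K$ communities of exactly equal size $s=n/K$, where $K\to\infty$ and $K\le n^{1/6}$. The edge probabilities are $\alpha\log n/s$ and $\beta\log n/s$, with $\alpha$, $\beta$ and $\alpha-\beta$ positive and of constant order. We locate the critical value of $(\sqrt\alpha-\sqrt\beta)^2\log n$ to within an additive $o(1)$. The threshold is $\Theta=1$, where $\Theta$ is $n^{1-(\sqrt\alpha-\sqrt\beta)^2}$ times the top eigenvalue of the Gaussian kernel on an interval of length proportional to $\log K/\sqrt{\log n}$. It lies beyond the reach of vertex-by-vertex plurality voting, even when all other labels are known.

For $K=n^{o(1)}$ and bounded $\Theta$ past the threshold, we also determine the optimal number of misclassified vertices up to a factor $K^{o(1)}$. Projected power iterations attain both limits in $\mathcal O(\log n/\log\log n)$ steps from every initial point with at most $\varepsilon s$ errors, for a small constant $\varepsilon$. This gives a polynomial-time algorithm when $K$ is at most a small multiple of $\log n$.

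## 1 Introduction

The stochastic block model (SBM) is the standard setting in which to ask when the communities of a network can be identified, and at what computational cost. In its symmetric form, $n$ vertices are divided into $K$ hidden communities of size $s=n/K$. Two vertices are adjacent with probability $p$ if they share a community and with probability $q<p$ otherwise. *Exact recovery* means finding the hidden partition with probability tending to one. We consider the logarithmic regime
$$p=\frac{\alpha\log n}{s},\qquad q=\frac{\beta\log n}{s}.\tag{1}$$
Given the adjacency matrix $A$, the maximum-likelihood (ML) estimator solves
$$\max\{f(H):=\langle AH,H\rangle:\ H\in\mathcal F\},\tag{MLE}$$
where $\mathcal F$ consists of the matrices in $\{0,1\}^{n\times K}$ with row sums $1$ and column sums $s$.

To first order, the threshold is $\sqrt\alpha-\sqrt\beta=1$. This was shown for $K=2$ in [1, 14], for fixed $K$ in [2, 11], and for $K=o(\log n)$ in [3]. The minimax rates of Zhang and Zhou [17] extend to $K=n^{o(1)}$, and Chen and Xu [5] treat general $K$ up to constant factors. For two communities, Mossel, Neeman and Sly [14] went further and found a necessary and sufficient condition. In our normalization it reads
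$$(\sqrt\alpha-\sqrt\beta)^2\log n-\log n+\tfrac12\log\log n\to\infty.$$
It says that, with high probability, every vertex has most of its neighbors in its own community. We know of no result of this precision for a growing number of communities.

On the algorithmic side, most optimal methods refine a rough estimate by letting each vertex choose its best label separately. Examples are [2, 9] and the recent work of Guo, Fang and Lu [10] on $K\asymp\log n$. Wang, Zhou and So [16] instead keep the size constraint and apply projected power iterations directly to (MLE). They reach the first-order threshold for $K=2$, and Wang, Liu, Zhou and So [15] extend this to more communities. Both analyses require every vertex to favor its own community by a margin of order $\log n$. They therefore cannot tell whether the constraint brings any statistical benefit.

### 1.1 Our Contributions

We show that it does, and we determine how much. All results assume (1) with $\alpha,\beta,\alpha-\beta$ of constant order, $K\to\infty$, and $K\le n^{1/6}$.

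First, we locate the threshold to within an additive $o(1)$. If $\log K=o(\sqrt{\log n})$, it is
$$(\sqrt\alpha-\sqrt\beta)^2\log n=\log n-\tfrac12\log\log n+\log\log K-\log\Big(\sqrt\pi\,(\alpha\beta)^{1/4}\log\frac\alpha\beta\Big).\tag{2}$$
Plurality voting needs $\log K$ in place of $\log\log K$, even when it is given the true labels of all other vertices. If $\log K/\sqrt{\log n}\to\infty$, all correction terms vanish and the right-hand side of (2) becomes $\log n$. A single eigenvalue formula covers both cases and the range between them.

Second, for $K=n^{o(1)}$ we find the optimal number of errors within a bounded distance past the threshold. It is $K^{1-\theta+o(1)}$ for an explicit $\theta\in(0,1)$.

Third, projected power iterations attain both limits from every initial point with at most $\varepsilon s$ errors. Such a point can be computed in polynomial time when $K\le c\log n$. For larger $K$ we do not provide an efficient initialization.

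The mechanism is as follows. Since the sizes are fixed, misplaced vertices must form cycles through the communities. After an exponential tilt, the log-likelihood gains along a cycle behave like a symmetric random walk. Only $K$ communities are available as starting points, which confines the walk to a strip of width proportional to $\log K$. The threshold is the point at which the number of cycles balances the cost of this confinement.

Several ingredients come from earlier work. Cycles weighted by Bhattacharyya coefficients govern the planted matching problem [7, 13]. Moment calculations for confined walks appear in the study of minimum mean-weight cycles [6, 12], and the logarithmic strip is the cutoff of Brunet and Derrida [4]. The observation that vertices with small margin are non-adjacent is from [14].

### 1.2 Organization

Section 2 presents the model, the algorithm and the results. Section 3 contains the proofs, and Section 4 concludes.

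*Notation.* We write $\|\cdot\|$ for the spectral norm and $\varphi$ for the standard normal density. "With high probability" (w.h.p.) means with probability $1-o(1)$. A *clustering matrix* is a matrix in $\{0,1\}^{n\times K}$ with row sums $1$. For two such matrices, $\operatorname{dist}(H,H')$ is the number of rows in which they differ, minimized over permutations of the columns.

## 2 Preliminaries and Main Results

**Definition 1 (Balanced SBM).** Draw $H^*$ uniformly from $\mathcal F$, and let $C_1,\dots,C_K$ be its communities. Given $H^*$, the entries $\{a_{ij}\}_{i\le j}$ of the symmetric matrix $A$ are independent. Each is $\mathbf{Bern}(p)$ if $i$ and $j$ share a community, and $\mathbf{Bern}(q)$ otherwise.

As in [16], self-loops are allowed. The following assumption is in force throughout.

**Assumption 1.** We have $K\to\infty$ and $K\le n^{1/6}$. The parameters in (1) may depend on $n$ and satisfy $\alpha\le C_0$ and $\min\{\beta,\alpha-\beta\}\ge1/C_0$ for a constant $C_0$.

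For $x>0$, let $\rho(x)$ be the largest eigenvalue of the integral operator on $L^2[0,x]$ with kernel $\varphi(y-y')$. Define
$$\lambda=n^{1-(\sqrt\alpha-\sqrt\beta)^2},\qquad \sigma=(\alpha\beta)^{1/4}\log\frac\alpha\beta\,\sqrt{\frac{\log n}{2}},\qquad \omega=\frac{\log K}{\sigma},\qquad \Theta=\lambda\,\rho(\omega).$$

Rescaling the interval to $[0,1]$ gives the kernel $x\varphi(x(y-y'))$. Hence $\rho$ is continuous, and
$$\rho(x)/x\ \text{ is non-increasing, with limit }(2\pi)^{-1/2}\text{ as }x\to0.\tag{3}$$
The top eigenfunction is positive, so $\rho$ is strictly increasing. Convolution with $\varphi$ has norm $1$, and constant test functions show that $\rho(x)\uparrow1$ as $x\to\infty$. In particular, $\rho(x)\asymp\min\{x,1\}$.

We analyze the iteration of [15, 16].

> **Algorithm 1: Projected Power Iterations**
>
> **Input:** adjacency matrix $A$, clustering matrix $H^{(0)}$, positive integer $N$.
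>
> For $k=1,\dots,N$, choose any $H^{(k)}\in\operatorname{Argmax}\{\langle AH^{(k-1)},H\rangle: H\in\mathcal F\}$.
>
> **Output:** $H^{(N)}$.

Each step is a Euclidean projection onto $\mathcal F$, which can be computed in $\mathcal O(K^2n\log n)$ time [15, Proposition 1].

Below, $\varepsilon>0$ and $N_0=\mathcal O(\log n/\log\log n)$ are the quantities supplied by Lemma 3 and Proposition 3. The constant $\varepsilon$ depends only on $C_0$. We call a matrix a *candidate* if it is either an optimal solution of (MLE), or an output of Algorithm 1 with $\operatorname{dist}(H^{(0)},H^*)\le\varepsilon s$ and $N\ge N_0$. The initial point and the tie-breaking may depend on $A$ arbitrarily.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $\eta>0$.*

*(i) If $\Theta\le1-\eta$, then w.h.p. every candidate equals $H^*$ up to a permutation of columns.*

*(ii) If $\Theta\ge1+\eta$, then every estimator $\hat H$ satisfies $\mathbb P(\operatorname{dist}(\hat H,H^*)=0)\to0$.*

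**Theorem 2.** *Suppose in addition that $K=n^{o(1)}$ and $1+\eta\le\Theta\le1/\eta$. Let $\theta\in(0,1)$ solve $\lambda\rho(\theta\omega)=1$, and fix $\zeta>0$.*

*(i) W.h.p., every candidate $H$ satisfies $\operatorname{dist}(H,H^*)\le K^{1-\theta+\zeta}$.*

*(ii) Every estimator $\hat H$ satisfies $\operatorname{dist}(\hat H,H^*)\ge K^{1-\theta-\zeta}$ w.h.p.*

**Corollary 1.** *There is a $c>0$, depending only on $C_0$, with the following property. If $K\le c\log n$ and $p,q$ are known, then a polynomial-time algorithm attains the guarantees of Theorems 1(i) and 2(i) under their respective hypotheses.*

The next result shows that these guarantees depend on the size constraint.

**Proposition 1.** *Suppose that Assumption 1 holds, $K=n^{o(1)}$, $\Theta=\mathcal O(1)$ and $K\lambda/\sigma\to\infty$. Then w.h.p. $\Omega(K\lambda/\sigma)$ vertices have strictly more neighbors in some other community than in their own.*

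We make three remarks.

(a) The limits of $\rho$ at $0$ and $\infty$ turn the equation $\Theta=1$ into the two formulas in Section 1.1.

(b) Take $\Theta=1/2$ and $K=n^{o(1)}$. By (3) and Proposition 1, a plurality vote started *at the truth* mislabels $\Omega(K/\log K)$ vertices. A well-initialized Algorithm 1 labels all of them correctly. In particular, the margin condition used in [15, 16] fails in this range.

(c) If $\omega\to0$, then $\theta=1/\Theta+o(1)$, so the error exponent grows continuously from zero. If $\omega\to\infty$, then $\theta\to0$, so the number of errors jumps from $0$ to $K^{1-o(1)}$ at the threshold.

## 3 Proofs of the Main Results

We condition on $H^*$. Until Section 3.5 we assume $\Theta=\mathcal O(1)$. The letter $C$ denotes constants that do not depend on $n$.

### 3.1 Moves and Their Gains

A *move* is a pair $(i,b)$ with $i\in C_a$ and $b\ne a$. Its *gain* is
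$$g(i,b)=\sum_{j\in C_b}a_{ij}-\sum_{j\in C_a}a_{ij}.$$
A clustering matrix $H$ is obtained from $H^*$ by making one move for each row in which they differ. Let $m(H)$ be the number of these moves, and set
$$L(H)=\langle AH^*,H-H^*\rangle,\qquad Q(H,H')=\langle A(H-H^*),H'-H^*\rangle.$$
Then $L(H)$ is the total gain of the moves of $H$, and
$$f(H)-f(H^*)=2L(H)+Q(H,H).\tag{4}$$

Put $z=\sqrt{pq}+\sqrt{(1-p)(1-q)}$, and define
$$I=-2\log z,\quad h=\frac12\log\frac{p(1-q)}{q(1-p)},\quad r=\frac{\sqrt{pq}}z,\quad v^2=2sr(1-r),\quad \mu=ne^{-sI}.$$
Since $I=(\sqrt p-\sqrt q)^2+\mathcal O(p^2)$ and $sp^2\to0$, we have
$$h\asymp1,\qquad v^2\asymp\log n,\qquad hv=(1+o(1))\sigma,\qquad \mu=(1+o(1))\lambda.$$

Let $\nu$ be the law of the difference of two independent $\mathrm{Bin}(s,r)$ variables. Its Fourier transform is non-negative, so $\nu(x)\le\nu(0)$. The local limit theorem for sums of independent Bernoulli variables gives
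$$\nu(x)=\varphi(x/v)/v+o(1/v)\quad\text{uniformly in }x\in\mathbb Z.\tag{5}$$
From $\Theta=\mathcal O(1)$ we get $\mu=\mathcal O(v)$, and hence $\mu\nu(0)=\mathcal O(1)$.

**Lemma 1.** *The following hold for all large $n$.*

*(a) $\mathbb P(g(i,b)=x)=e^{-sI}e^{-hx}\nu(x)$.*

*(b) If $g^\circ$ is obtained from $g(i,b)$ by omitting at most four terms, then $\mathbb P(g^\circ=x)\le2\,\mathbb P(g(i,b)=x)$.*

*(c) There is a constant $c_0>0$ such that, for $b\ne b'$ and all $y$,*
$$\mathbb P\big(g(i,b)\ge-y,\ g(i,b')\ge-y\big)\le e^{-sI}e^{hy}n^{-3c_0}.$$

*Proof.* For $x,y\in\{0,1\}$, the probability of $(x,y)$ under $\mathbf{Bern}(q)\otimes\mathbf{Bern}(p)$ is $z^2e^{-h(x-y)}$ times its probability under $\mathbf{Bern}(r)^{\otimes2}$. Multiplying over $s$ pairs gives (a).

For (b), the omitted terms are independent of $g^\circ$, and they all vanish with probability at least $1/2$.

For (c), put $u=e^{h/2}-1$. A direct computation gives
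$$\mathbb E\,e^{\frac h2(g(i,b)+g(i,b'))}=e^{-sI}\left(\frac{(1+qu)^2}{1+q(2u+u^2)}\right)^s=e^{-sI}n^{-\beta u^2+o(1)}.$$
Now apply Markov's inequality. ∎

For a positive integer $J$, define the positive semidefinite matrix $T_J=(\nu(x-y))_{0\le x,y\le J}$, and put $\Gamma_J=\mu\|T_J\|$.

**Lemma 2.** *If $J\to\infty$, then $\|T_J\|=(1+o(1))\rho(J/v)$.*

*Proof.* By passing to subsequences, we may assume that $J/v$ is bounded or tends to infinity.

In the first case, view $T_J$ as an operator on $L^2[0,(J+1)/v]$ whose kernel is constant on squares of side $1/v$. By (5), this kernel is uniformly $(1+o(1))\varphi(y-y')$. The norm is monotone in a non-negative kernel, so the claim follows from (3).

In the second case, $\|T_J\|\le1$, and the all-one test vector gives $\|T_J\|\ge1-o(1)$. ∎

Set
$$J_0=\frac{1.01\log K}{h},\qquad \Delta=\frac{\log n}{200h}.$$
Call a vertex $i$ *weak* if $g(i,b)\ge-J_0-2\Delta$ for some $b$, and *strong* otherwise. Let $w(H)$ be the number of strong vertices moved by $H$. The next lemma shows that only these vertices contribute to the bound on $Q$.

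**Lemma 3.** *There is a constant $c_1\ge1$, depending only on $C_0$, such that the following hold w.h.p. with $\varepsilon=e^{-8c_1}$.*

*(a) Every move has gain at most $J_0$.*

*(b) For all clustering matrices $H,H'$ with $w:=w(H)\le\varepsilon s$ and $w':=w(H')$,*
$$|Q(H,H')|\le\frac{c_1\Delta\,(w+w')}{\log(s/\max\{w,1\})}\le\frac\Delta8(w+w').\tag{6}$$

*Proof.* By Lemma 1(a), the expected number of moves with gain above $J_0$ is at most $CK\mu\nu(0)e^{-hJ_0}=o(1)$. This proves (a).

For (b), fix a set of at most four vertices, and omit from their gains all entries of $A$ indexed inside the set. The modified gains of different vertices are independent of each other and of the omitted entries. A weak vertex has a modified gain of at least $-J_0-2\Delta-4$. By Lemma 1, this has probability at most
$$CKe^{-sI}e^{h(J_0+2\Delta)}=C\mu K^{2.01}n^{-0.99}\le n^{-0.65}.$$
Also $p\le n^{-0.83}$. Hence the following expected counts all tend to zero:

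- loops at weak vertices, at most $np\,n^{-0.65}$;
- edges between weak vertices, at most $n^2p\,n^{-1.3}$;
- vertices with three weak neighbors, at most $n^4p^3n^{-1.95}$.

Next, let $S,S'$ be non-empty vertex sets of sizes $u\le s/e$ and $u'$. Put $y=\log(s/u)$, $c_2=\max\{6,eC_0\}$ and $t=c_2(u+u')\log n/y$. The probability that at least $t$ edges join $S$ to $S'$ is at most
$$(euu'p/t)^t\le(ye^{-y})^t\le e^{-yt/2}\le n^{-3(u+u')}.$$
By a union bound, w.h.p. this happens for no pair $S,S'$.

Finally, $|Q(H,H')|\le2\sum a_{ij}$, where $i$ ranges over the vertices moved by $H$ and $j$ over those moved by $H'$. Pairs of weak vertices contribute nothing to this sum. Pairs with exactly one weak vertex contribute at most $2(w+w')$. Pairs of strong vertices contribute at most $2c_2(w+w')\log n/\log(s/\max\{w,1\})$. Since $\Delta\asymp\log n$, (6) follows. ∎

### 3.2 Analysis of Paths and Cycles

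A *path* is a sequence of moves $(i_1,b_1),\dots,(i_j,b_j)$ with $i_{k+1}\in C_{b_k}$ that visits $j+1$ distinct communities. A *cycle* is such a sequence in which $i_1,\dots,i_j$ lie in distinct communities and $i_1\in C_{b_j}$. The gain of a path or cycle is the sum of the gains of its moves. There are at most $Kn^j$ paths and at most $n^j$ cycles of length $j$.

The moves of a path, or of a cycle of length at least three, involve disjoint sets of entries of $A$. By Lemma 1(a), the partial sums of their gains equal $x_1,\dots,x_j$ with probability
$$e^{-jsI}e^{-hx_j}\prod_{k=1}^j\nu(x_k-x_{k-1}),\qquad x_0=0.\tag{7}$$

The next proposition replaces the vertexwise margin condition of [15, 16]. From now on, $\ell=\lceil\log^2K\rceil$.

**Proposition 2.** *Suppose that $J\to\infty$, $J\le J_0$ and $\Gamma_J\le1-\eta'$ for a constant $\eta'>0$. There is a non-negative integer random variable $U$ with $\mathbb EU\le CKe^{-hJ}\sqrt J$ such that, w.h.p.,*
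$$L(H)\le3J_0U-\frac{m(H)}{\log^5K}-\Delta\,w(H)\qquad\text{for all }H\in\mathcal F.\tag{8}$$

*Proof.* Write $T=T_J$ and $\kappa=\nu(0)/\|T\|$. Then $\mu\nu(0)\le\kappa\le1$, and Lemma 2 gives $\kappa\le C/\min\{J,v\}$.

Let $u_j=\sum_x(T^j)_{0x}$ be the probability that a walk with step law $\nu$, started at $0$, stays in $[0,J]$ for $j$ steps. For $j\ge1$ we have $0\preceq T^{2j}\preceq\|T\|^{2j-1}T$. The Cauchy–Schwarz inequality therefore gives
$$u_j\le\sqrt{(J+1)(T^{2j})_{00}}\le\|T\|^j\sqrt{\kappa(J+1)}.\tag{9}$$
We use (7) and (9) to count three kinds of objects.

*Steep paths.* Call a path *steep* if its gain exceeds $J$ and no proper subpath has this property. Its partial sums before the last lie in $[1,J]$. *Mark* the first move of every steep path, and let $U$ be the number of marked moves. Then
$$\mathbb EU\le\sum_{j\ge1}K\mu^ju_{j-1}\,\nu(0)\sum_{x>J}e^{-hx}\le CKe^{-hJ}\sqrt J.$$
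A marked move has positive gain, so its vertex is weak. A path without marked moves has gain at most $J$.

*Confined cycles.* Call a cycle *confined* if its gain is non-negative and its partial sums before the last lie in $[0,J]$. The expected number of confined cycles is at most
$$Cq\mu^2+C\sum_{j\ge2}\mu^ju_{j-1}\nu(0)\le o(1)+C\kappa^{3/2}\sqrt J=o(1),$$
where we used $J\le Cv^2$. Cycles of length two need a comment, since their moves share the entry $a_{i_1i_2}$. The case in which this entry is $1$ contributes the term $Cq\mu^2$. When it is $0$, (7) is an upper bound up to a factor $(1-q)^{-1}$.

*Long confined paths.* The expected number of paths of length $\ell$ with all partial sums in $[0,J]$ is at most
$$K\mu^\ell u_\ell\le K\sqrt{J+1}\,(1-\eta')^\ell=o(1).$$

Assume now that there are no confined cycles and no long confined paths, and that Lemma 3(a) holds. Put $j_0=(J+1)\ell$.

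We claim that every path of length $j_0$ without marked moves has negative gain. Otherwise its partial sums are all at least $-J$, so their running minimum takes at most $J+1$ values. It is then constant over $\ell+1$ consecutive indices, starting at an index where it is attained. The $\ell$ moves after that index form a long confined path, a contradiction.

Gains are integers. Cutting into pieces of length $j_0$ thus shows that a path of length $j$ without marked moves has gain at most
$$J+1-j/j_0.\tag{10}$$

Consider a cycle of length $j$ with $u$ marked moves and $w$ strong vertices. If $u+w\ge1$, deleting these moves leaves at most $u+w$ paths. By (10), the gain of the cycle is at most
$$uJ_0-w(J_0+2\Delta)+(u+w)(J+2)-j/j_0\le3J_0u-\Delta w-j/j_0.$$

Now suppose $u=w=0$. A cycle with non-negative gain can be rotated so that all its partial sums are non-negative, which here would make it confined. So the gain is at most $-1$. Deleting one move and applying (10) shows that the gain is also at most $2J+2-j/j_0$. A convex combination of these two bounds gives $-j/((2J+3)j_0)$, and $(2J+3)j_0\le\log^5K$ for large $n$.

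Finally, let $H\in\mathcal F$. Each community gains as many vertices as it loses, so the moves of $H$ split into cycles. Summing the above bounds proves (8). ∎

### 3.3 Analysis of the ML Estimator and the Projected Power Iterations

**Proposition 3.** *There is an $N_0=\mathcal O(\log n/\log\log n)$ such that, in the setting of Proposition 2, w.h.p. every candidate $H$ satisfies*
$$\operatorname{dist}(H,H^*)\le6J_0U\log^5K.$$

*Proof.* Put $B=3J_0U$, and assume (6) and (8). These statements do not depend on how the columns of $H^*$ are ordered.

*Optimal solutions.* Let $H\in\mathcal F$ be at distance $m$ from $H^*$, and let $n_{ab}$ count the vertices of $C_a$ to which $H$ gives label $b$. The matrix $(n_{ab}/s)$ is doubly stochastic, so Birkhoff's theorem yields
$$\sum_{a,b}n_{ab}^2\le s\max_\pi\sum_an_{a\pi(a)}=s(n-m).$$
Hence $H$ separates $M=\frac12(ns-\sum n_{ab}^2)\ge ms/2$ pairs that $H^*$ joins, and it joins equally many pairs that $H^*$ separates. A Chernoff bound with parameter $h$ gives
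$$\mathbb P(f(H)\ge f(H^*))\le e^{-MI}\le(\mu/n)^{m/2}.$$
For $m>\varepsilon s$, there are at most $\binom nmK^m\le(eK^2/\varepsilon)^m$ partitions at distance $m$. Since $K^2\le n^{1/3}$, w.h.p. none of them is optimal.

If $H$ is optimal and $m\le\varepsilon s$, relabel it so that $m(H)=m$. Then (4), (6) and (8) give $0\le2B-2m/\log^5K$, as required.

*Iterates.* Order the columns of $H^*$ so that $m(H^{(0)})\le\varepsilon s$. Write $m_k=m(H^{(k)})$, $w_k=w(H^{(k)})$ and $y_k=\log(s/\max\{w_k,1\})$. Since $H^*$ is feasible for the projection,
$$L(H^{(k+1)})+Q(H^{(k)},H^{(k+1)})\ge0.$$
If $w_k\le\varepsilon s$, then $y_k\ge8c_1$, and (6) and (8) imply
$$\frac{m_{k+1}}{\log^5K}+\frac\Delta2w_{k+1}\le B+\frac{c_1\Delta w_k}{y_k}.\tag{11}$$
In particular,
$$w_{k+1}\le\max\{4B/\Delta,\ 4c_1w_k/y_k\},\qquad 4c_1/y_k\le1/2.$$
We have $\mathbb EU=\mathcal O(K)$ and $J_0=\mathcal O(\Delta)$, so $4B/\Delta\le\varepsilon s$ w.h.p. By induction, $w_k\le\varepsilon s$ for all $k$. Moreover, once $w_k\le4B/\Delta$, this bound persists.

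As long as $w_{k+1}>4B/\Delta$, we have $y_{k+1}\ge y_k+\log(y_k/(4c_1))$. Each such step adds at least $\log2$. After $\mathcal O(\sqrt{\log n})$ of them, each adds at least $\frac13\log\log n$. Since $y_k\le\log n$, there are $\mathcal O(\log n/\log\log n)$ such steps. From then on, (11) gives $m_{k+1}\le2B\log^5K$. ∎

### 3.4 Cycles That Preserve the Likelihood

**Proposition 4.** *Suppose that $J=\mathcal O(v)$, $hJ\le(1-\eta')\log K$ and $\Gamma_J\ge1+\eta'$ for a constant $\eta'>0$. Put*
$$D=\min\{Ke^{-hJ},n^{c_0}\},\qquad R=\frac{D}{4\ell^6}.$$
*Then $R\to\infty$, and w.h.p. at least $2^R$ distinct balanced partitions have the same likelihood as $H^*$.*

*Proof.* Since $D$ is at least a fixed positive power of $K$, we have $R\to\infty$. Write $T=T_J$ and $\Gamma=\Gamma_J$.

A *pattern* $\xi$ is a cycle of length $\ell$ together with heights $x_1,\dots,x_\ell\in\{0,\dots,J\}$. It *occurs* if its $k$-th move has gain $x_{k+1}-x_k$ for every $k$, with indices modulo $\ell$. The cycle then has gain zero. Let $Z$ be the number of patterns that occur. By (7) and $\ell^2=o(K)$,
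$$\mathbb EZ=(1-o(1))\mu^\ell\operatorname{tr}(T^\ell)\ge\Gamma^\ell/2\ge K.$$

Let $X$ count the ordered pairs of occurring patterns that share a community, including pairs of equal patterns. We will show that
$$\mathbb EX\le C\ell^5(\mathbb EZ)^2/D.\tag{12}$$
Fix $\xi$ and condition on its occurrence. Classify each move of another pattern $\xi'$ as follows:

- It is *free* if it starts in a community that $\xi$ does not visit.
- It is *copied* if it is a move of $\xi$.
- It is a *contact* otherwise.

A copied move is never followed by a free one. So if $\xi'$ shares a community with $\xi$ and has no contact, all its moves are copied. At most $\ell(J+1)$ such patterns can occur together with $\xi$. Every other $\xi'$ that shares a community with $\xi$ splits into $t\ge1$ *blocks*. A block consists of one contact, then $j\ge0$ free moves, then zero or more copied moves.

We first bound the conditional probability that $\xi'$ occurs. Free moves involve no entry of $A$ that $\xi$ involves. From the gain of a contact $(i,b)$, omit the entries $a_{ii'}$ in which $i'\ne i$ is a vertex of $\xi$. This removes at most two terms and changes the gain by at most one. Let the contact have prescribed heights $x$ before it and $x'$ after it. There are two cases.

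- If $i$ is not a vertex of $\xi$, the modified gain is independent of the occurrence of $\xi$. By Lemma 1(a) and (b), it is within one of $x'-x$ with probability at most $Ce^{-sI}\nu(0)e^{-h(x'-x)}$. Summing over the vertices $i$ of a given community gives $CK^{-1}e^{-h(x'-x)}$.
- If $i$ is a vertex of $\xi$, then $\xi$ moves it to a different community. By (5) and $J=\mathcal O(v)$, the gain that $\xi$ prescribes for this move has probability $e^{-sI}n^{o(1)}$. By Lemma 1(c), the modified gain of the contact is at least $-J-1$ with conditional probability at most $n^{-2c_0}$.

These events and those for the free moves are conditionally independent. Indeed, they involve disjoint sets of entries, and different contacts of the second kind share entries with different moves of $\xi$.

We now sum over $\xi'$. For each block, choose:

- its numbers of free and copied moves, in at most $\ell^2$ ways;
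- the community at which it rejoins $\xi$, in at most $\ell$ ways;
- the heights $x$ and $x'$, in $(J+1)^2$ ways.

These choices determine the copied moves and the starting community of every contact. They also determine the height $x''$ at the end of every free stretch, because the gains of copied moves are already fixed. Summing over the vertices and interior heights of a free stretch of length $j$ gives at most
$$\mu^j(T^j)_{x'x''}\,e^{-h(x''-x')}\le\Gamma^je^{-h(x''-x')}.$$
Since $x-x''\le J$ and $e^{hJ}=n^{o(1)}$, the contact and the free stretch together contribute at most
$$\Gamma^j\big(Ce^{hJ}/K+n^{-2c_0}e^{hJ}\big)\le C\Gamma^j/D.$$
The free stretches have total length at most $\ell$, and the first contact has at most $\ell$ possible positions. The sum over all $\xi'$ that share a community with $\xi$ is therefore at most
$$\ell(J+1)+\ell\,\Gamma^\ell\sum_{t\ge1}\left(\frac{C\ell^3(J+1)^2}{D}\right)^t\le\frac{C\ell^5\,\mathbb EZ}{D},$$
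where we used $J^2=\mathcal O(\ell)$. This proves (12).

Patterns on disjoint sets of communities are independent, so $\operatorname{Var}Z\le\mathbb EX=o((\mathbb EZ)^2)$. Thus w.h.p. $Z\ge\mathbb EZ/2$ and $X\le\ell^6(\mathbb EZ)^2/D$. Join two occurring patterns when they share a community. By Turán's theorem, the resulting graph has an independent set of size at least $Z^2/X\ge R$.

Performing the moves of any subfamily of these cycles gives an $H\in\mathcal F$ with $L(H)=0$. Every move has gain at least $-J$, so $w(H)=0$. By (4) and (6), $f(H)=f(H^*)$. The likelihood is proportional to $e^{hf(H)}$, so it is unchanged. Each community loses at most one vertex, and hence different subfamilies give different partitions. ∎

### 3.5 Proofs of Theorems 1 and 2, Corollary 1, and Proposition 1

We begin by choosing strip widths when $1+\eta\le\Theta=\mathcal O(1)$. Define $\theta$ by $\lambda\rho(\theta\omega)=1$. We need three facts:

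- By (3), $\theta\le1/\Theta\le1/(1+\eta)$.
- The quantity $\theta\omega$ is bounded, since $\rho(\theta\omega)=1/\lambda\le1/(1+\eta)$.
- We have $\theta\omega v\to\infty$, since $\rho(\theta\omega)=\rho(\omega)/\Theta$ implies $\theta\omega=\Omega(\min\{\omega,1\})$.

Fix a small $\delta>0$. The ratios $\rho((1\pm\delta)x)/\rho(x)$ are continuous, never equal $1$, and tend to $1\pm\delta$ as $x\to0$. They are therefore bounded away from $1$ for bounded $x$. Put $J_\pm=\lfloor(1\pm\delta)\theta\omega v\rfloor$. By Lemma 2, there is a constant $\eta'>0$ such that
$$\Gamma_{J_-}\le1-\eta',\qquad \Gamma_{J_+}\ge1+\eta',\qquad e^{hJ_\pm}=K^{(1\pm\delta)\theta+o(1)}.\tag{13}$$
For small $\delta$, Proposition 2 thus applies to $J_-$, and Proposition 4 applies to $J_+$.

*Proof of Theorem 1.* (i) Take $\delta=\min\{\eta/2,0.01\}$ and $J=\lfloor(1+\delta)\log K/h\rfloor$. By Lemma 2 and (3), $\Gamma_J\le(1+\delta+o(1))\Theta$, which is at most a constant less than $1$. Proposition 2 gives $\mathbb EU\le CK^{-\delta}\sqrt{\log K}=o(1)$. So $U=0$ w.h.p., and Proposition 3 completes the proof.

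(ii) We first reduce to the case $\Theta=1+\eta$. Replacing each entry of $A$ by a fresh $\mathbf{Bern}(q)$ variable with a suitable probability lowers $\alpha$ to any desired value above $\beta$. So it suffices to prove the claim for a larger $\alpha$. The quantity $\Theta$ is continuous in $\alpha$ and is less than $1$ for $\alpha\ge(1+\sqrt\beta)^2$. We may therefore increase $\alpha$ until $\Theta=1+\eta$, and Assumption 1 still holds with a larger $C_0$.

By Proposition 4 with $J=J_+$, the true partition has posterior probability at most $2^{-R}$ w.h.p. The probability that an estimator is correct and this event holds is at most $2^{-R}=o(1)$. ∎

*Proof of Theorem 2.* (i) By Proposition 2, (13) and Markov's inequality, $U\le K^{1-\theta+2\delta}$ w.h.p. Take $\delta<\zeta/2$ and apply Proposition 3.

(ii) We may assume that $\zeta$ is small. Put $d=\lfloor2K^{1-\theta-\zeta}\rfloor$. We bound the posterior mass of the partitions within distance $d$ of $H^*$.

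Let $\psi(x)=\max\{e^{2hx},e^{3hx/2}\}$, and let $W$ be the sum of $\psi(g(i,b))$ over all moves. The moves with gain at most $J_0$ contribute in expectation at most
$$K\mu\nu(0)\sum_{x\le J_0}\psi(x)e^{-hx}\le CK^{2.01}.$$
By Lemma 3(a), $1+W\le K^3$ w.h.p.

Suppose that $H\in\mathcal F$ and $m(H)\le d$. Every move of a strong vertex has gain below $-2\Delta$. Hence (4) and (6) give
$$e^{h(f(H)-f(H^*))}\le e^{2hL(H)+h\Delta w(H)/4}\le\prod_{\text{moves }(i,b)\text{ of }H}\psi(g(i,b)).$$
The sum of these likelihood ratios over all such $H$ is at most $(1+W)^d\le K^{3d}$.

Since $K=n^{o(1)}$, Proposition 4 with $J=J_+$ and $\delta<\zeta/2$ gives $R\ge K^{1-\theta-\zeta/2}$. The posterior mass in question is therefore at most $K^{3d}2^{-R}=o(1)$ w.h.p.

Let $H'$ be drawn from the posterior, independently of $H^*$ and $\hat H$ given $A$. We have shown that $\mathbb P(\operatorname{dist}(H',H^*)\le d)\to0$. Given $A$ and $\hat H$, the matrices $H^*$ and $H'$ are independent and identically distributed. The triangle and Jensen inequalities yield
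$$\mathbb P\big(\operatorname{dist}(\hat H,H^*)\le K^{1-\theta-\zeta}\big)^2\le\mathbb P\big(\operatorname{dist}(H',H^*)\le d\big)\to0.\qquad∎$$

*Proof of Corollary 1.* We use the following result of Fei and Chen [8]. There is an absolute constant $C$ such that, if $(p-q)^2n\ge CK^2p$, then a semidefinite relaxation followed by approximate $K$-medians misclassifies at most
$$Cn\exp\left(-\frac{(p-q)^2n}{CKp}\right)$$
vertices w.h.p.

We apply it to $A$ with its diagonal removed. Under (1), the hypothesis holds for $K\le c\log n$, and the bound is $n^{1-\Omega(1)}\le\varepsilon s$. Algorithm 1, started from this estimate and run for $N_0$ steps, thus produces a candidate w.h.p. ∎

*Proof of Proposition 1.* Let $Y$ count the moves with gain exactly $1$. By Lemma 1(a) and (5), $\mathbb EY\asymp K\lambda/\sigma\to\infty$.

Moves of distinct vertices $i$ and $j$ share at most the entry $a_{ij}$. Conditioning on this entry and using Lemma 1(b) shows that their joint probability is at most $1+\mathcal O(p)$ times the product of their probabilities. By Lemma 1(c), the expected number of pairs of distinct counted moves with the same vertex is at most $CK^2\mu n^{-3c_0}=o(\mathbb EY)$. Chebyshev's and Markov's inequalities now show that w.h.p. the counted moves involve $(1-o(1))\mathbb EY$ distinct vertices. ∎

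## 4 Conclusions

For a growing number of exactly balanced communities in the logarithmic regime, with $K\le n^{1/6}$, exact recovery is decided by cycles of vertices. We located the resulting threshold to within an additive $o(1)$. For $K=n^{o(1)}$, we also found the optimal error exponent just past it. Well-initialized projected power iterations attain both limits, including in a range where the true partition is not a fixed point of plurality voting.

Several questions remain. The exponent $1/6$ comes from our union bounds and is unlikely to be best possible. We have not treated the window $\Theta=1+o(1)$, or the case $p/q\to1$. Finally, for $K\gg\log n$ we do not know a polynomial-time way to find the required initial point.
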